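# Finite-Sample Inference for Ranks using Weighted, Stratified and Clustered Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazylik, Mogstad, Romano, Shaikh and Wilhelm construct finite-sample confidence sets for the ranks of political parties from multinomial data. Their survey is stratified, and they rank the parties one stratum at a time. We ask whether the guarantee can be kept for the national ranking, where respondents differ in both distribution and weight. We show that it can, at confidence levels of 95% or more, whenever the design consists of conditionally independent draws whose weighted counts are unbiased in total and bounded by a known constant. This covers stratified sampling without replacement under any allocation (with weights rounded to integers), Poisson sampling, and their cluster versions. The main tool is a new $p$-value for the hypothesis that independent variables in $[-1,1]$ have means with a nonpositive sum. It is a ratio of two integrals of a polynomial and is valid at every level up to $0.05$. For multinomial data it is the exact binomial $p$-value with one extra vote for the rival. In large samples it agrees with the normal $p$-value based on the uncentered sum of squares.

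## 1 Introduction

Polls are rarely simple random samples. The population is divided into regions, respondents may be drawn in clusters, and answers are weighted before the parties are ranked. The standard errors that account for these features rest on a normal approximation. That approximation is least reliable for small parties and for groups represented by a few heavily weighted respondents.

Bazylik et al. (2025) avoid the normal approximation when the data are multinomial. They compare each pair of parties by an exact conditional binomial test, and turn the comparisons into confidence sets for ranks as in Mogstad et al. (2024). Their application, the 2019 Australian Election Study, has fifteen strata, which they analyze separately. The argument does not give a ranking for Australia as a whole. A national tie allows a party to lead in some strata and trail in others, and weighted counts have no binomial conditional distribution.

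This paper supplies the missing test. Let $Y_i\in[-1,1]$ be the contribution of draw $i$ to the weighted lead of one party over another, in units of the largest possible weight. Replace the largest $Y_i$ by $-1$, and compute

$$
\hat p=\frac{\int_{-1}^0\prod_i(1+tY_i)\,dt}{\int_{-1}^1\prod_i(1+tY_i)\,dt}.
$$

We prove that $P\{\hat p\le\beta\}\le\beta$ for all $\beta\le0.05$ whenever the original $Y_i$ are independent and $\sum_iE[Y_i]\le0$. The individual means are unrestricted, so strata may be numerous and may contain a single draw.

Our second contribution bounds the cost of this guarantee. With multinomial data the cost is one vote. In general, the lead needed for rejection exceeds that of the normal test by at most a multiple of the largest weight, and the multiple depends only on the level. In particular, under the same assumptions and for $z\ge\Phi^{-1}(0.95)$,

$$
P\Big\{\sum_iY_i\ \ge\ z\Big(\sum_iY_i^2+2\Big)^{1/2}+\frac{z^2}{2}+3\Big\}\le1-\Phi(z).\tag{1}
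$$

This is an empirical Bernstein inequality with the exact Gaussian tail on the right.

The closest general result is the test of Gaffke (2005), proved valid by Vlassis and Thomas (2026) and shown to be efficient by Ming, Ramdas et al. (2026). It holds at all levels, but it requires *each* mean to be nonpositive, which a national tie does not imply. Romano and Wolf (2000) obtain finite-sample validity together with asymptotic efficiency for identically distributed data.

For a sum of unequal means, one can search over all stratum means consistent with the null hypothesis (Wendell and Schmee, 1996; Spertus et al., 2024). The dimension of that search grows with the number of strata. One can also use exponential inequalities (Maurer and Pontil, 2009; Bertail and Clémençon, 2019). These replace the normal quantile by $\sqrt{2\log(1/\beta)}$ or more, which is $2.72$ in place of $1.96$ at $\beta=0.025$. Our test needs no search and keeps the normal quantile.

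Robustness to unequal means has also been studied for unweighted counts, by Hoeffding (1956) and Mattner and Tasto (2015). Sudijono et al. (2026) prove that the exact McNemar test is valid for the average-effect null in matched-pair experiments with binary outcomes. The preprint arXiv:2612.36344 treats special cases of heterogeneous trials with ties. We do not improve on these results in their own settings. The advance here is to allow arbitrary weights and cluster totals.

Several ingredients are borrowed. The product $\prod_i(1+tY_i)$ is familiar from empirical likelihood and testing by betting (Owen, 1988; Waudby-Smith and Ramdas, 2024). Worst-case pseudo-observations are used by Fay and Feuer (1997) and by Gaffke. Our proof uses a leave-one-out identity in the manner of Stein (1972) together with Chebyshev's covariance inequality. A related argument for individually bounded means appears in Ming, Shen and Wang (2026). Sampling without replacement is handled through the random groups of Rao, Hartley and Cochran (1962).

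Section 2 states the assumptions and constructs the confidence sets. Section 3 compares the test with the normal approximation, and Section 4 evaluates the comparison for the Australian design. All proofs are in the appendices.

## 2 Main Results

### 2.1 Setup and Notation

Let $\theta_j$ be the population share of category $j\in J=\{1,\dots,p\}$, and let $r_j=1+\#\{k:\theta_k>\theta_j\}$ be its rank. For a nonempty $J_0\subseteq J$, we seek random sets $R_{n,j}$ with

$$
P\{r_j\in R_{n,j}\text{ for all }j\in J_0\}\ge1-\alpha.\tag{2}
$$

The survey consists of $n$ draws. Draw $i$ yields a vector $W_i=(W_{i1},\dots,W_{ip})$ of weighted counts. If the draw is one person, $W_{ij}$ is that person's weight when they choose $j$, and zero otherwise.

**Assumption 2.1.** There are a $\sigma$-field $\mathcal G$, possibly on an enlarged probability space, and a known constant $\bar w>0$ such that:

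1. $W_1,\dots,W_n$ are independent given $\mathcal G$;
2. $\sum_iE[W_{ij}\mid\mathcal G]=\kappa\theta_j$ for all $j$, for some $\kappa>0$;
3. $0\le W_{ij}\le\bar w$ for all $i$ and $j$.

The analyst does not need to observe $\mathcal G$. Multinomial data satisfy the assumption with $\bar w=1$.

**Proposition 2.1.** *Each of the following designs satisfies Assumption 2.1, with $\bar w$ the largest weighted count that one draw can produce.*

*(a) Stratified simple random sampling without replacement. From the $N_h$ units of stratum $h$, $n_h\ge1$ are drawn in random order. The $i$th receives a weight $w_{hi}\in\{\lfloor N_h/n_h\rfloor,\lceil N_h/n_h\rceil\}$, fixed in advance so that $\sum_iw_{hi}=N_h$.*

*(b) Stratified sampling with replacement, with known draw probabilities $\pi_l>0$ and weights $1/(n_h\pi_l)$.*

*(c) Poisson sampling, with known inclusion probabilities $\pi_l>0$ and weights $1/\pi_l$.*

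*(d) Any of (a)–(c) applied to clusters, where the counts of each drawn cluster are replaced by bounded, nonnegative, unbiased estimates from independent subsampling.*

**Remark 2.1 (Scope).** Independent nonresponse with known positive response probabilities is a case of (d). The constant $\bar w$ must bound what the design *could* produce, not merely what was observed. We make no claim for systematic sampling or for weights estimated from the data. ∎

### 2.2 Marginal and Simultaneous Confidence Sets for Ranks

For a vector $x$ with entries in $[-1,1]$, define

$$
L_x(t)=\prod_i(1+tx_i),\qquad q(x)=\frac{\int_{-1}^0L_x(t)\,dt}{\int_{-1}^1L_x(t)\,dt}.
$$

Let $y^{(i)}$ be $y$ with its $i$th entry replaced by $-1$, and set

$$
\hat p(y)=q\big(y^{(i^*)}\big),\qquad i^*\in\arg\max_iy_i.\tag{3}
$$

The integrand is a polynomial of degree at most $n$, so Gauss–Legendre quadrature evaluates both integrals exactly.

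**Theorem 2.1.** *Let $Y_1,\dots,Y_n$ be independent, take values in $[-1,1]$, and satisfy $\sum_iE[Y_i]\le0$. Then*

$$
P\{\hat p(Y)\le\beta\}\le\beta\qquad\text{for every }\beta\in(0,0.05].
$$

The proof bounds the rejection indicator, outcome by outcome, by $\beta$ plus $n$ terms that each have nonpositive expectation. Unequal means cause a loss on the side $t<0$ and a gain on the side $t>0$. Both are controlled by $\sum_i(E[Y_i])^2$, and Lemma A.3 shows that the gain covers the loss when $\beta\le0.05$.

We apply the theorem to the hypotheses $H_{j,k}\colon\theta_j\le\theta_k$.

**Algorithm 2.1.**

1. Let $I$ be the set of pairs $(j,k)$, $j\neq k$, with $k\in J_0$ (lower bounds), with $j\in J_0$ (upper bounds), or with either (two-sided sets).
2. For each $(j,k)\in I$, compute $\hat p_{j,k}$ from (3) with $y_i=(W_{ij}-W_{ik})/\bar w$.
3. Apply the Bonferroni or Holm (1979) procedure at level $\alpha$.
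4. For $j\in J_0$, let $n_j^-$ count the rejected $H_{k,j}$ and $n_j^+$ the rejected $H_{j,k}$. Report $R_{n,j}=\{n_j^-+1,\dots,p-n_j^+\}$.

**Corollary 2.1.** *Under Assumption 2.1, these sets satisfy (2) for every $n$, every $\theta$ and every $\alpha\le0.05$. For two-sided sets, $\alpha\le0.05(p-1)$ suffices.*

**Remark 2.2 (Multinomial Data).** With unit weights and counts $X_j\ge1$ and $X_k$, the integrand is $(1+t)^{X_j-1}(1-t)^{X_k+1}$. The beta–binomial identity gives

$$
\hat p_{j,k}=P\{\mathrm{Bin}(X_j+X_k+1,\tfrac12)\ge X_j\}.
$$

This is the $p$-value of Bazylik et al. after one vote is added to category $k$. ∎

**Remark 2.3 (The Extra Vote).** Deleting the largest entry, instead of replacing it by $-1$, would reproduce their $p$-value exactly. With unequal weights, that version is invalid. Let $Y_1,\dots,Y_5$ equal $1$ with probability $0.505$ and $-1$ otherwise, and let $Y_6=-0.05$. The means sum to zero. With probability $0.505^5>0.0328$, the first five variables all equal $1$. The integrand is then $(1+t)^4(1-0.05t)$, and the ratio is $6.05/185.6<0.0326$. ∎

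### 2.3 Confidence Sets for the $\tau$-Best

The projection used by Bazylik et al. carries over. Run Algorithm 2.1 with $J_0=J$, and keep the categories whose lower bound is at most $\tau$.

**Corollary 2.2.** *Under Assumption 2.1 and for $\alpha\le0.05$, the set $\{j:n_j^-+1\le\tau\}$ contains $\{j:r_j\le\tau\}$ with probability at least $1-\alpha$.*

## 3 Comparison with Large-Sample Tests

Write $d=\sum_iy_i$ and $V=\sum_iy_i^2$. The normal test at level $1-\Phi(z)$ rejects when $d\ge z\sqrt V$. The following comparison is deterministic.

**Theorem 3.1.** *Let $y\in[-1,1]^n$.*

*(a) If $z\ge0$ and $d\ge z\sqrt{V+2}+z^2/2+3$, then $\hat p(y)\le1-\Phi(z)$.*

*(b) Along any sequence with $V\to\infty$ and $d/\sqrt V\to z\in\mathbb R$, we have $\hat p(y)\to1-\Phi(z)$.*

By (b), the two $p$-values differ by $o_P(1)$ whenever $V\to\infty$ in probability and $d/\sqrt V$ is tight. Part (a) and Theorem 2.1 together give the inequality announced in the introduction.

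**Corollary 3.1.** *Under the assumptions of Theorem 2.1, inequality (1) holds for all $z\ge\Phi^{-1}(0.95)$.*

**Remark 3.1 (Sharpness).** The multiplier $z$ of the square root in (1) cannot be lowered, by the central limit theorem for fair signs. Nor can $z^2/2$ be replaced by $cz^2$ with $c<1/2$. To see this, let $Y_i=s/n$ with probability $n/(n+s)$ and $Y_i=-1$ otherwise, so that $E[Y_i]=0$. With probability tending to $e^{-s}$, we have $d=s$ and $V=s^2/n\to0$. On the other hand, $-\log(1-\Phi(z))\sim z^2/2$. We do not claim that the constants $2$ and $3$ in (1), or the limit $0.05$ on the level, are the best possible. ∎

**Remark 3.2 (Variance).** For independent draws, $E[V]=\operatorname{Var}(d)+\sum_i(E[Y_i])^2$. Thus $V$ is unbiased for the variance at a tie when the draws are identically distributed. It takes no credit for variance reductions from stratification or from sampling without replacement. The test is conservative when those reductions are large. ∎

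## 4 The Design of the Australian Election Study 2019

Table 1 of Bazylik et al. lists 3,944 sampled voters, allocated according to population, and 1,211 respondents. Treat the respondents in each territory as a random sample, as they do. National weights are then approximately proportional to the ratio of sampled voters to respondents. This ratio runs from $217/81\approx2.7$ in Greater Adelaide to $16/2=8$ in the smallest stratum, so $\bar w=8$ on this scale.

The squared weights sum to about $12{,}952$. For two parties that together receive two thirds of the responses in each territory, this gives $V\approx135$. The table shows the national lead that suffices for rejection at $\beta=0.025$. It is a calculation from the design, not a reanalysis of the responses.

| Method | Lead in percentage points |
|---|---|
| Normal test, with no finite-sample guarantee | 4.6 |
| Test (3), upper bound from Theorem 3.1(a) | 5.7 |
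| Exponential bound, leading term $\sqrt{2V\log(1/\beta)}$ alone | 6.4 |

## Appendix A: Auxiliary Results

For $s>-1$, let

$$
\omega(s)=s-\log(1+s)=s^2\int_0^1\frac{r}{1+rs}\,dr.\tag{4}
$$

For $t\in[0,1]$ and $|\delta|<1$, this formula gives

$$
\omega(\delta t)\ge\delta^2\omega(t),\qquad\frac{t^2}{2(1+2t/3)}\le\omega(t)\le\frac{t^2}{2}.\tag{5}
$$

The lower bound on $\omega(t)$ is Jensen's inequality for the density $2r$. We also use the bound $L_x(t)\le\exp(t\sum_ix_i)$ for $|t|\le1$.

**Lemma A.1.** *We have $\hat p(y)=\max_iq(y^{(i)})$, and $\hat p$ is nonincreasing in each coordinate.*

*Proof.* Raising an entry of $x$ lowers $L_x$ on $[-1,0]$ and raises it on $[0,1]$. So $q$ is nonincreasing, and it is also symmetric. Up to a permutation, $y^{(i)}$ is obtained from $y^{(i^*)}$ by raising $y_i$ to $y_{i^*}$. Both claims follow. ∎

**Lemma A.2.** *Let $a,\xi>0$. Suppose $0\le f(t)\le e^{at}$ on $[0,1]$ and $a\int_0^1f\ge\xi$. Then, for nonnegative nondecreasing $\chi$,*

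$$
\int_0^1\chi f\ \ge\ \frac{\int_0^1f}{\xi}\int_0^{\log(1+\xi)}\chi(s/a)\,e^s\,ds.
$$

*Proof.* The density $f/\int_0^1f$ is at most $(a/\xi)e^{at}$. The latter function is itself a probability density on $[0,\log(1+\xi)/a]$. So the first distribution is stochastically larger than the second. ∎

**Lemma A.3.** *Let $x$ have entries in $[-1,1]$ with sum $u$. Put $f(t)=(1-t)L_x(t)$, $F_+=\int_0^1f$ and $F_-=\int_{-1}^0f$. Suppose $F_+\ge\lambda F_-$ with $\lambda\ge19$. Then $u>4$, and for every $|\delta|<1$,*

$$
Q:=\int_0^1\frac{\omega(t)L_x(t)}{1+\delta t}\,dt\ \ge\ \frac{\lambda}{(u+\delta)(u+\delta-1)^2}.
$$

*Proof.* Let $a=u-1$, $G_+=\int_0^1tf$ and $G_-=\int_{-1}^0|t|f$. The function $f$ is log-concave, with $f(0)=1$ and $f(t)\le e^{at}$.

*Step 1: two moment bounds.* If $a>0$, then $F_-\le1/a$. Hence $a\le1/F_-$ in all cases, and $f(t)\le e^{t/F_-}$ for $t\ge0$. Lemma A.2 with rate $1/F_-$, $\xi=19$ and $\chi(t)=t$ gives

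$$
G_+\ge\frac{20\log20-19}{19}\,F_-F_+\ge2.15\,F_-F_+.\tag{6}
$$

Next, extend $s\mapsto f(-s)$ by zero for $s>1$. It has the same value at $0$ and the same integral over $[0,\infty)$ as $e^{-s/F_-}$. By log-concavity, it lies first above and then below that function. Its first moment is therefore no larger:

$$
G_-\le F_-^2.\tag{7}
$$

*Step 2: lower bounds on $uF_+$ and $u$.* For $|s|\le1$ and $|t|<1$,

$$
\frac{(1+t)s}{1+ts}=s+(1-s)\frac{ts}{1+ts}\le s+ts(1-s).
$$

Sum this over the entries $s$ of the vector $(x,-1)$, and let $c=\sum s^2-a$. We obtain $\{(1+t)f(t)\}'\le(u-ct)f(t)$. Integrating over $[-1,0]$ and over $[0,1]$ gives

$$
1\le uF_-+cG_-,\qquad cG_+\le1+uF_+.
$$

If $c\le0$, then $uF_-\ge1$. If $c>0$, then (6) and (7) give

$$
cG_-\le\frac{(1+uF_+)F_-}{2.15\,F_+}\le\frac{1/19+uF_-}{2.15}.
$$

In both cases $uF_-\ge(2.15-1/19)/3.15>12.6/19$, so

$$
uF_+\ge12.6\,\lambda/19.\tag{8}
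$$

In particular $u>0$. We also have

$$
uF_+\le u\int_0^1(1-t)e^{ut}\,dt=\frac{e^u-1-u}{u}.
$$

The right side is increasing in $u$ and is below $12.4$ at $u=4$. Hence $u>4$ and $a>3$.

*Step 3: a lower bound on $Q$.* Put

$$
\xi=\frac{12.6\,a}{a+1}\in[9.45,12.6],\qquad\ell=\log(1+\xi),\qquad D(t)=(1+\tfrac23t)(1-t)(1+\delta t).
$$

By (5), $Q\ge\int_0^1\chi f$ with $\chi(t)=t^2/(2D(t))$. This function is increasing, since $t/(1+2t/3)$, $t/(1+\delta t)$ and $1/(1-t)$ are. By (8), $aF_+\ge\xi\lambda/19\ge\xi$, so Lemma A.2 applies.

Let $m_k=\int_0^\ell s^ke^s\,ds$ and $\bar s=m_3/m_2$. The function $1/D$ is log-convex on $[0,1)$, hence convex, and $\ell<3<a$. Lemma A.2 and Jensen's inequality give

$$
Q\ge\frac{\lambda}{38a^3}\int_0^\ell\frac{s^2e^s}{D(s/a)}\,ds\ge\frac{\lambda m_2}{38a^3D(\bar s/a)}.\tag{9}
$$

*Step 4: the constants.* Integration by parts gives

$$
m_2=(1+\xi)(\ell^2-2\ell+2)-2,\qquad m_3=(1+\xi)(\ell^3-3\ell^2+6\ell-6)+6.
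$$

At $\xi=9.45$ these equal $27.39\ldots$ and $52.83\ldots$. At $\xi=12.6$, $m_2=46.85\ldots$.

The weighted mean $\bar s$ increases with $\ell$ and is at most $\ell$, so $1.9\le\bar s\le3$. The function $m_2-0.29\,\xi^2$ is positive at both endpoints. It is concave between them, because $d^2m_2/d\xi^2=2\ell/(1+\xi)<0.45$. With $w=1/a$, it follows that

$$
m_2\ge0.29\,\xi^2\ge\frac{46}{(1+w)^2}.\tag{10}
$$

Since $\bar s\ge1.9$,

$$
\begin{aligned}
(1+w)^2(1+\tfrac23\bar sw)(1-\bar sw)&\le(1+w)^2(1-0.63w-2.4w^2)\\
&\le1+1.37w-2.66w^2\le1.18.
\end{aligned}\tag{11}
$$

Finally,

$$
0.99\,(1+\delta\bar sw)\le(1+\delta w)^2\,\{1+(1+\delta)w\}.\tag{12}
$$

For $\delta\ge0$, this holds because the right side is at least $1+3\delta w$. For $\delta<0$, put $r=|\delta|w$ and use $(1-r)^2-0.99(1-1.9r)=r^2-0.119r+0.01>0$.

Substituting (10)–(12) into (9),

$$
Q\ge\frac{46\times0.99}{38\times1.18}\cdot\frac{\lambda}{(a+\delta)^2(a+1+\delta)}.
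$$

The first factor is $45.54/44.84>1$, which completes the proof. ∎

## Appendix B: Proofs of the Main Results

### Proof of Theorem 2.1

Let $\phi(y)=\mathbf 1\{\hat p(y)\le\beta\}$, $\delta_i=E[Y_i]$ and $\lambda=(1-\beta)/\beta\ge19$. By Lemma A.1, $\phi$ is nondecreasing.

We may assume $\sum_i\delta_i=0$. Otherwise, replace each $Y_i$ independently by $1$ with a common probability chosen to make the sum zero. This cannot lower $E[\phi(Y)]$.

We may also assume $|\delta_i|<1$ for all $i$. Replacing each $Y_i$ independently by $0$ with probability $\varepsilon$ achieves this and keeps the sum at zero. It changes $E[\phi(Y)]$ by at most $n\varepsilon$, and we can let $\varepsilon\to0$.

Put

$$
\rho=\sum_i\delta_i^2,\quad M(t)=\prod_i(1+t\delta_i),\quad g_i(t)=\prod_{l\ne i}(1+ty_l),\quad d=\sum_iy_i,\quad u_i=d-y_i.
$$

Let $b(s)=1/\{s(s-1)^2\}$ for $s\ge2$ and $b(s)=b(2)$ for $s<2$, so that $b$ is nonincreasing. Define

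$$
A_i=\beta\int_0^1\frac{g_i(t)}{M(t)(1+t\delta_i)}\,dt,
$$

$$
B_i=(1-\beta)\Big\{\int_{-1}^0(1-t\delta_i)\,g_i(t)\,dt+(\rho+1)\,b(u_i+\delta_i)\Big\}.
$$

Both are bounded functions of $y$ that do not depend on $y_i$.

*Step 1: $\sum_i(y_i-\delta_i)A_i\ge-\beta$ for every $y$.* Differentiation gives

$$
\Big(\frac{L_y}{M}\Big)'(t)=\sum_i\frac{(y_i-\delta_i)\,g_i(t)}{M(t)(1+t\delta_i)}.
$$

The sum in question therefore equals $\beta\{L_y(1)/M(1)-1\}\ge-\beta$.

*Step 2: if $\phi(y)=1$, then $u_i>4$ and $A_i\ge B_i$ for every $i$.* By Lemma A.1, $q(y^{(i)})\le\beta$. So Lemma A.3 applies with $L_x=g_i$, $u=u_i$ and $\delta=\delta_i$. In its notation,

$$
u_i>4,\qquad F_+\ge\lambda F_-,\qquad Q\ge\lambda\,b(u_i+\delta_i).
$$

Let $t\in[0,1]$. Since $\sum_l\delta_l=0$, (5) gives

$$
\frac1{M(t)}=\exp\Big\{\sum_l\omega(t\delta_l)\Big\}\ge1+\rho\,\omega(t).
$$

Also,

$$
\frac1{1+t\delta_i}-(1-t)=\frac{t^2+t(1-t)(1-\delta_i)}{1+t\delta_i}\ge\frac{\omega(t)}{1+t\delta_i}.
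$$

Combining these bounds,

$$
A_i\ge\beta\{F_++(\rho+1)Q\}\ge(1-\beta)\{F_-+(\rho+1)\,b(u_i+\delta_i)\}\ge B_i.
$$

The last inequality uses $1-t\delta_i\le1-t$ for $t\le0$.

*Step 3: if $\phi(y)=1$, then $\sum_i(y_i-\delta_i)B_i\ge1-\beta$.* We have

$$
(y_i-\delta_i)(1-t\delta_i)=y_i-\delta_i(1+ty_i)+t\delta_i^2.
$$

Multiply by $g_i(t)$ and sum over $i$. The middle terms add up to $-L_y(t)\sum_i\delta_i=0$, so

$$
\sum_i(y_i-\delta_i)(1-t\delta_i)\,g_i(t)=L_y'(t)+t\sum_i\delta_i^2g_i(t).
$$

By Step 2, $d>3$. For $t\le0$ we have $g_i(t)\le e^{tu_i}\le e^{t(d-1)}$, and hence $\int_{-1}^0|t|g_i\le(d-1)^{-2}$. We also have $L_y(-1)\le e^{-d}\le(d-1)^{-2}$. Integrating the last display over $[-1,0]$ gives

$$
\sum_i(y_i-\delta_i)\int_{-1}^0(1-t\delta_i)\,g_i(t)\,dt\ \ge\ 1-\frac{\rho+1}{(d-1)^2}.\tag{13}
$$

Because $b$ is nonincreasing, $s\,b(d-s)\ge s\,b(d)$ for every real $s$. Taking $s=y_i-\delta_i$ and summing,

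$$
\sum_i(y_i-\delta_i)\,b(u_i+\delta_i)\ge d\,b(d)=\frac1{(d-1)^2}.\tag{14}
$$

Adding $\rho+1$ times (14) to (13) proves the claim.

*Step 4: taking expectations.* Steps 1–3 show that, for every $y$,

$$
\begin{aligned}
\phi(y)-\beta&\le\sum_i(y_i-\delta_i)\big\{(1-\phi(y))A_i+\phi(y)B_i\big\}\\
&=\sum_i(y_i-\delta_i)A_i-\sum_i(y_i-\delta_i)\,\phi(y)\,(A_i-B_i)^+.
\end{aligned}
$$

Set $y=Y$, and condition the $i$th terms on $(Y_l)_{l\ne i}$. This fixes $A_i$ and $B_i$. By independence, $Y_i-\delta_i$ has conditional mean zero. Since $\phi$ is nondecreasing in $Y_i$, the product $(Y_i-\delta_i)\phi(Y)$ has nonnegative conditional mean. Hence $E[\phi(Y)]\le\beta$. ∎

### Proof of Proposition 2.1

For (a), partition each stratum uniformly at random into labelled groups of sizes $w_{h1},\dots,w_{hn_h}$. Then choose one unit uniformly and independently from each group. The law of the resulting ordered sample is invariant under permutations of the stratum. It is therefore that of a simple random sample in random order.

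Let $\mathcal G$ be generated by the partitions. Given $\mathcal G$, the draws are independent, and the expected weighted count of each draw equals the count of its group. These counts sum to the population count.

For (b) and (c), take $\mathcal G$ trivial. In (c), every population unit is one draw, with $W_i=0$ if it is not sampled. For (d), independent unbiased subsampling preserves both conditional independence and the conditional means. ∎

### Proof of Corollaries 2.1 and 2.2

If $H_{j,k}$ is true, the variables $(W_{ij}-W_{ik})/\bar w$ satisfy the assumptions of Theorem 2.1 conditionally on $\mathcal G$. So $P\{\hat p_{j,k}\le\beta\}\le\beta$ for $\beta\le0.05$.

Let $m$ be the number of true hypotheses in $I$. We may assume $m\ge1$. Either procedure makes a false rejection only if some true hypothesis has $p$-value at most $\alpha/m$. This has probability at most $\alpha$ whenever $\alpha/m\le0.05$. For two-sided sets, $m\ge p-1$, because at least one of $H_{j,k}$ and $H_{k,j}$ is true for each $k\neq j$.

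If there is no false rejection, then $n_j^-+1\le r_j\le p-n_j^+$ for all $j\in J_0$. Both corollaries follow. ∎

### Proof of Theorem 3.1

Let $x=y^{(i^*)}$, $a=\sum_ix_i$ and $v=\sum_ix_i^2$. Then $d-2\le a\le d$ and $V\le v\le V+1$. For $|t|<1$,

$$
\log L_x(t)=at-\sum_i\omega(tx_i).\tag{15}
$$

(a) By (4), $\omega(tx_i)\le x_i^2\,\omega(-t)$ for $t\ge0$, and the reverse inequality holds for $t\le0$. So $L_x$ lies above $h(t)=e^{(a+v)t}(1-t)^v$ on $[0,1]$ and below it on $[-1,0]$. The hypothesis gives $a>0$, and therefore

$$
\hat p(y)\le\frac{\int_{-\infty}^0h}{\int_{-\infty}^1h}=P\{\Gamma\ge k+a-1\},
$$

where $\Gamma$ is gamma distributed with shape $k=v+1$ and unit scale. The hypothesis also gives $a-1\ge z\sqrt k+z^2/2$.

We finish with the classical signed-root bound for the gamma tail (cf. Wallace, 1959). Put $U=\Gamma/k-1$ and $Z=\operatorname{sign}(U)\sqrt{2k\,\omega(U)}$. After a change of variables, the density of $Z$ is proportional to the standard normal density times $\{\omega(U)/U^2\}^{1/2}$. By (4), this factor decreases in $U$, and hence in $Z$. Thus $P\{Z\ge z\}\le1-\Phi(z)$.

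With $r=z/\sqrt k$, the event $\Gamma\ge k+a-1$ implies $U\ge r+r^2/2$. Since $\log(1+r+r^2/2)\le r$, it implies $\omega(U)\ge r^2/2$, and so $Z\ge z$.

(b) By (4) and (15), $L_x(s/\sqrt v)\to e^{zs-s^2/2}$ for each fixed $s$. Formula (4) also gives $\omega(r)\ge r^2/4$ for $|r|<1$. So on $|s|<\sqrt v$, these functions are eventually bounded by $e^{(|z|+1)|s|-s^2/4}$. By dominated convergence,

$$
\hat p(y)\to\frac{\int_{-\infty}^0e^{zs-s^2/2}\,ds}{\int_{-\infty}^\infty e^{zs-s^2/2}\,ds}=1-\Phi(z).\qquad∎
$$

## References

Bazylik, S., Mogstad, M., Romano, J. P., Shaikh, A. M. and Wilhelm, D. (2025). Finite- and large-sample inference for ranks using multinomial data with an application to ranking political parties. *Journal of Econometrics* 250, 106010. arXiv:2402.00192.

Bertail, P. and Clémençon, S. (2019). Bernstein-type exponential inequalities in survey sampling: conditional Poisson sampling schemes. *Bernoulli* 25.

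Fay, M. P. and Feuer, E. J. (1997). Confidence intervals for directly standardized rates: a method based on the gamma distribution. *Statistics in Medicine* 16.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics* 14.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scandinavian Journal of Statistics* 6.

*How much of agent-benchmark progress is certifiable?* (2026). arXiv:2612.36344.

Mattner, L. and Tasto, C. (2015). Confidence intervals for average success probabilities. *Probability and Mathematical Statistics* 35. arXiv:1403.0229.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. arXiv:0907.3740.

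Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Ming, J., Shen, Y. and Wang, R. (2026). Optimized combination of independent or simultaneous e-values. Preprint.

Mogstad, M., Romano, J. P., Shaikh, A. M. and Wilhelm, D. (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Review of Economic Studies* 91.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75.

Rao, J. N. K., Hartley, H. O. and Cochran, W. G. (1962). On a simple procedure of unequal probability sampling without replacement. *Journal of the Royal Statistical Society B* 24.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* 28.

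Spertus, J. V., Sridhar, M. and Stark, P. B. (2024). Sequential stratified inference for the mean. Preprint.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium* 2.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Annals of Mathematical Statistics* 30.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86.

Wendell, J. P. and Schmee, J. (1996). Exact inference for proportions from a stratified finite population. *Journal of the American Statistical Association* 91.
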